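# The Best Convex Margin Classifier in High Dimensions with Gaussian Nuisance Covariates

Claude

*Autonomous unpublished manuscript*

The Bounded Constraint Machine (BCM) of Park and Liu seeks robustness through a convex criterion that also restrains well classified points. This raises the question of which convex loss is best. We answer it for linear classifiers without intercept, when the dimension is proportional to the sample size and the data consist of one informative index and independent Gaussian nuisance covariates. The label noise is arbitrary, provided that the signed index has an atomless law with positive mean and finite variance. We treat unpenalized fitting with arbitrary covariance and fewer covariates than observations, and ridge-penalized fitting with spherical nuisance covariates. In both cases the smallest attainable error in direction is the unique root of a scalar equation involving one isotonic regression. The lower bound holds simultaneously for all convex losses, even those chosen after seeing the data, apart from degenerate unpenalized fits. A convex program attains it without knowledge of the noise. When the index is bounded, nonincreasing losses are strictly suboptimal.

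Keywords and phrases: Adaptation, Convex loss, High dimension, Isotonic regression, Label noise, Support vector machine.

## 1. INTRODUCTION

One way to make the Support Vector Machine (SVM) robust is to truncate the hinge loss, at the price of nonconvex optimization [14]. Park and Liu [10] kept convexity and instead let correctly classified points influence the fit. Their Balancing SVM (BSVM) gives the hinge loss a slope $v\ge 0$ beyond margin one, a loss later studied as the pinball loss [6]. Their BCM confines all fitted values to $[-1,1]$. Large $v$ helped in one of their simulations and hurt in another. They closed by asking how to select $v$ and how to reshape the loss on correctly classified points. Both are cases of a larger question: how well can convex losses do under label noise, and can the best one be found from the data?

Partial answers are known. For high-dimensional regression with log-concave errors, Bean et al. [2] found the optimal loss. For Gaussian classes without label noise, least squares is optimal [8]. For binary regression with Gaussian covariates, Taheri et al. [11, 12] proved lower bounds for each fixed convex loss in terms of a Fisher information; see also [1]. These bounds are attained when an associated loss happens to be convex. Under flipped labels they can have the wrong order, as Example 2 shows. Related barriers for convex penalties appear in [3]. For regression in fixed dimension, Feng et al. [4] showed that the best convex loss comes from a monotone projection of the score, and they estimated it from data. We borrow that projection idea.

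In this article we determine the exact limit of convex margin classification in the model of Section 2.2, with no log-concavity or smoothness assumption on the noise. The lower bound holds for all convex losses on a single event, and one data-driven classifier attains it. To our knowledge, neither the exact limit nor its adaptive attainment was known in this generality. The solution also shows when the proposal of Park and Liu is needed.

Section 2 describes the classifiers and the model. Section 3 defines the optimal scores. Section 4 gives the lower bound and its consequences for the shape of the loss. Section 5 constructs the optimal classifier, and Section 6 contains two examples. Some discussion follows in Section 7, and the proofs are in the Appendix.

## 2. CONVEX SOLUTIONS AND THE MODEL

### 2.1 Convex solutions

Given $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,n$, let $m_i(w)=y_ix_i^Tw$ be the margins, and consider

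$$\min_w\ \frac1n\sum_{i=1}^n\ell(m_i(w))+\frac\lambda2|w|^2. \tag{1}$$

The BSVM uses $\ell(u)=(1-u)_++v(u-1)_+$, and $v=0$ gives the SVM. The BCM uses $\ell(u)=-u$ on $[-1,1]$ and $+\infty$ elsewhere.

We call $w\ne0$ a *convex solution* if there are $\lambda\ge0$ and a nonzero vector of multipliers $\alpha\in\mathbb R^n$ such that

$$\frac1n\sum_{i=1}^n\alpha_iy_ix_i+\lambda w=0,\qquad(\alpha_i-\alpha_j)(m_i(w)-m_j(w))\ge0\ \text{ for all }i,j. \tag{2}$$

Suppose that $\ell$ is closed and convex, and either finite near zero or polyhedral. Then a minimizer of (1) satisfies (2) with $\alpha_i\in\partial\ell(m_i(w))$. So every nonzero minimizer is a convex solution, unless $\lambda=0$ and every margin minimizes $\ell$. That degenerate case must be excluded, since a constant loss is minimized by every $w$. Nonincreasing losses, such as the hinge, logistic and exponential losses, have $\alpha\le0$.

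Conversely, every convex solution minimizes (1) for some piecewise linear convex loss.

### 2.2 The model

We impose the following conditions.

**A1** The observations are i.i.d., with $y_ix_i=A(U_i,Z_i^T)^T$. Here $A$ is an unknown invertible matrix, and $Z_i\sim N(0,I_{d-1})$ is independent of $U_i$.

**A2** The law $P$ of $U$ is fixed and atomless, with $EU>0$ and $EU^2<\infty$.

**A3** We have $\kappa_n=d/n\to\kappa$, in one of two settings indexed by $\omega$.

- $\omega=0$: $A$ is arbitrary, $0<\kappa<1$, and $\lambda=0$ in (2).
- $\omega=1$: $A$ is orthogonal, $0<\kappa<\infty$, and any $\lambda\ge0$ is allowed.

Condition **A1** holds with $U=yT$ whenever $x=A(T,Z^T)^T$ and $Z$ is standard normal and independent of $(T,y)$. This covers single-index models with Gaussian covariates and symmetric Gaussian mixtures, with labels flipped at any rate depending on $T$.

Write $A^Tw=(a,b^T)^T$. The error in direction is $r(w)=|b|/a$ if $a>0$, and $r(w)=\infty$ otherwise. For $a>0$, the misclassification rate is $\Pr(U+r(w)G<0)$, where $G\sim N(0,1)$ is independent of $U$. This rate increases with $r(w)$ if $\mathrm{sign}(T)$ is the Bayes rule.

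## 3. THE OPTIMAL SCORES

For $r>0$, put $V=U+rG$ and $\mu_r(s)=E[U\mid V=s]$. Let $\|\cdot\|$ be the $L_2$ norm, and let $\mathrm{Iso}$ be the $L_2$ projection onto the nondecreasing functions of $V$. Define

$$J(r)=\frac1{r^2}\min_{c\,\ge\,1+\omega r^2}\big\|\mathrm{Iso}\big(V-c\,\mu_r(V)\big)\big\|^2. \tag{3}$$

At the minimizing $c$, write $\psi_r(V)=\mathrm{Iso}(V-c\mu_r(V))$ and $\lambda_r=-E[U\psi_r(V)]$.

**Theorem 1.** *Suppose **A2** holds.*

*(a) The function $J$ is continuous and strictly increasing. It maps $(0,\infty)$ onto $(0,1)$ if $\omega=0$, and onto $(0,\infty)$ if $\omega=1$.*

*(b) The minimizing $c$ is unique and exceeds one. Both $\psi_r(s)$ and $s-\psi_r(s)$ are nondecreasing. Moreover $\lambda_r\ge0$, with $\lambda_r=0$ if $\omega=0$.*

Let $r_*$ be the unique solution of

$$J(r_*)=\kappa, \tag{4}$$

and put $\psi_*=\psi_{r_*}$. By part (b), the curve $\{(s-\psi_*(s),\psi_*(s)):s\in\mathbb R\}$ is the graph of the subdifferential of a closed convex function $\ell_*$. We call $\ell_*$ the *limiting loss*, since by Theorem 4 the margins and scores of the optimal classifier converge to this curve, up to scale.

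Omitting $\mathrm{Iso}$ in (3) gives a function $J^\circ\ge J$. For Gaussian covariates and $\omega=0$, the equation $J^\circ(r)=\kappa$ is the Fisher information equation of [11]. The projection therefore accounts for the whole gap left by that bound.

## 4. ASYMPTOTIC STUDY OF CONVEX SOLUTIONS

### 4.1 A simultaneous lower bound

**Theorem 2.** *Suppose **A1**–**A3** hold, and let $\epsilon>0$. With probability tending to one, every convex solution satisfies $r(w)\ge r_*-\epsilon$.*

The event does not depend on the loss. Thus no way of tuning $v$, $\lambda$ or the entire function $\ell$ can beat $r_*$, even with knowledge of $A$ and $P$.

### 4.2 Effect of penalizing correctly classified points

The loss $\ell_*$ fails to be nonincreasing exactly when $\psi_*$ takes positive values.

**Theorem 3.** *Suppose **A1**–**A3** hold, and let $c$ be the minimizer in (3) at $r_*$.*

*(a) If $\sup\psi_*>0$, there is $\delta>0$ such that, with probability tending to one, every convex solution with $\alpha\le0$ has $r(w)\ge r_*+\delta$.*

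*(b) If $U$ is bounded above, then $\sup\psi_*=\infty$. If $|U|\le B$, then $\ell_*=+\infty$ outside $[-cB,cB]$.*

*(c) Let $\varphi$ be the standard normal density. If $\omega=1$ and $U$ has density $2\varphi F$ with $F$ nondecreasing, then $\psi_*\le0$.*

For a bounded index, the limiting loss thus contains the constraint of the BCM, whatever the noise. Part (c) covers standard Gaussian covariates with a nondecreasing link. There the limiting loss is nonincreasing once a ridge penalty is available.

## 5. DATA-DRIVEN CHOICE OF THE LOSS

Fix a sequence of laws satisfying **A2** that is dense among such laws in the Wasserstein distance $W_2$. Histograms with rational parameters and positive mean will do.

**Step 1.** Hold out $\lfloor\sqrt n\rfloor$ observations, and compute a pilot $\tilde w$ from the rest.

- If $\omega=0$, regress the constant $1$ on $y_ix_i$ by least squares. Let $\hat\sigma^2$ be $\kappa_n(1-\kappa_n)^{-2}$ times the mean squared residual.
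- If $\omega=1$, let $\bar w$ be the mean of the $y_ix_i$, and let $\nu^2=\max(|\bar w|^2-\kappa_n,1/n)$. Put $\tilde w=\bar w/\nu$ and $\hat\sigma^2=\kappa_n/\nu^2$.

**Step 2.** Among the first $n$ laws of the sequence, choose $\hat P$ so that $\hat P*N(0,\hat\sigma^2)$ is closest in $W_2$ to the empirical law of the held-out margins of $\tilde w$.

**Step 3.** Solve (4) with $\hat P$ and $\kappa_n$, obtaining $\hat r$, $\hat\psi$ and $\hat\lambda$. Let the score $\hat\alpha_i$ be the average over $((i-1)/n,i/n]$ of the quantile function of $\hat\psi(V)$ under $\hat P$.

**Step 4.** Using all observations, with ordered margins $m_{(1)}\le\dots\le m_{(n)}$, let $\hat w$ solve

$$\min_w\ \frac1n\sum_{i=1}^n\hat\alpha_i\,m_{(i)}(w)+\hat\lambda\sqrt{1+\hat r^2}\,|w|\quad\text{subject to}\quad\frac1n\sum_{i=1}^nm_i(w)=1. \tag{5}$$

Problem (5) is convex, and it is a linear program when $\omega=0$. Its first term is a rank criterion of the type introduced by Jaeckel [7]. On the constraint set, that term equals a constant plus

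$$\sum_{j=1}^{n-1}(\hat\alpha_{j+1}-\hat\alpha_j)\,\frac{n-j}{n^2}\,\min_s\sum_{i=1}^n\Big\{(s-m_i)_++\frac j{n-j}(m_i-s)_+\Big\}.$$

So (5) mixes BSVM losses over the slopes $v=j/(n-j)$, each with a free kink.

**Theorem 4.** *Suppose **A1**–**A3** hold. With probability tending to one, $\hat w$ exists and is a convex solution. Moreover $r(\hat w)\to r_*$ in probability. If $\hat w$ is rescaled to have $a=1$, the empirical law of its margins converges in $W_2$, in probability, to the law of $V-\psi_*(V)$, where $V=U+r_*G$.*

Theorems 2 and 4 together show that $r_*$ is the exact limit of convex margin classification in this model.

## 6. EXAMPLES

We first evaluate $r_*$ for small $\kappa$ when the margin density jumps at the ends of its support. Let $\Phi$ be the standard normal distribution function, and let $I_0=\int\varphi^2/\Phi\approx0.903$.

**Theorem 5.** *Suppose **A1**–**A3** hold. Let $U$ have a density of bounded variation that vanishes outside $[u_-,u_+]$ and has one-sided limits $p_-,p_+>0$ at the endpoints. Then*

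$$r_*\sim\frac{\kappa}{I_0(p_-+p_+)}\qquad\text{as }\kappa\to0.$$

*For each $\epsilon>0$ and all sufficiently small $\kappa$, with probability tending to one, every convex solution with $\alpha\le0$ has $r(w)\ge(1-\epsilon)\kappa/(I_0p_-)$.*

**Example 1.** Let $T$ be uniform on $[-1,1]$, and flip $y=\mathrm{sign}(T)$ with probability $\eta\in(0,1/2)$. Up to scale, this is the margin law of the first simulation in [10]. Here $p_+=1-\eta$ and $p_-=\eta$, so $r_*\sim\kappa/I_0$. To first order, the optimal error in direction does not depend on the flip rate.

In the same limit, every nonincreasing convex loss is worse by a factor of at least $1/\eta$. At a flip rate of 5%, this factor is 20.

**Example 2.** Let $T\sim N(0,1)$, with the same flips. The density $p_V$ of $V$ lies between $2\eta$ and $2$ times the $N(0,1+r^2)$ density. For nondecreasing $\beta$ with $\|\beta(V)\|=1$, Gaussian integration by parts gives

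$$E[G\beta(V)]=r\int p_V\,d\beta\le r\sqrt{2/\eta}.$$

Formula (6) in the Appendix then yields $r_*\ge\sqrt\kappa/(1+\sqrt{2/\eta})$.

The same formula holds for $J^\circ$ without the monotonicity restriction. Taking $\beta=-1\{|V|\le r\}$, shifted by $O(r)$ so that $E[U\beta]=0$, shows that $J^\circ(r)$ is at least a constant multiple of $r$ for small $r$. The Fisher information bound is therefore $O(\kappa)$, while the true limit is at least of order $\sqrt\kappa$.

## 7. DISCUSSION

Within our model, both closing questions of [10] have the same answer: mix the BSVM losses with weights given by an isotonic regression. This matches the best convex loss, and for a bounded index it is strictly better than every nonincreasing one.

We do not treat an intercept, non-Gaussian nuisance covariates, or a ridge penalty with nonspherical covariance. Step 2 is a deconvolution, for which we prove consistency but no rate. Any estimator that is consistent in $W_2$ can replace it. We have not studied finite-sample performance.

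## APPENDIX

We work on an atomless probability space. A vector in $\mathbb R^n$ is treated as a random variable under the uniform law on $\{1,\dots,n\}$, so its $L_2$ norm is its Euclidean norm divided by $\sqrt n$. Let $q_\xi$ be the quantile function of $\xi$. Let $\mathcal Q$ be the cone of nondecreasing functions in $L_2(0,1)$, and let $\mathcal Q_n$ consist of the quantile functions of vectors in $\mathbb R^n$.

We use these standard rearrangement facts:

- We have $\|q_\xi-q_\zeta\|\le\|\xi-\zeta\|$ and $E[\xi\zeta]\le\langle q_\xi,q_\zeta\rangle$, with equality exactly when $\xi,\zeta$ are comonotone. Hence $\rho_\alpha(\xi)=\langle\alpha,q_\xi\rangle$ is sublinear for $\alpha\in\mathcal Q$.
- Two comonotone variables are nondecreasing functions of their sum. If one is atomless, the other is a function of it. If neither is constant, their covariance is positive.

### Proof of Theorem 1

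Abbreviate $\psi=\psi_r(V)$ and $\mu=\mu_r(V)$. The function $\mu_r$ is strictly increasing, since $\mu_r'(s)=\mathrm{Var}(U\mid V=s)/r^2$.

*A variational formula.* The function $c\mapsto\frac12\|\mathrm{Iso}(V-c\mu)\|^2$ is convex, with derivative $-E[U\,\mathrm{Iso}(V-c\mu)]$. It tends to infinity because $\mathrm{Iso}$ preserves means. So a minimizer exists, $\lambda_r\ge0$, and $\lambda_r=0$ unless $c=1+\omega r^2$.

These are the optimality conditions for $\psi$ to be the projection of

$$V-(1+\omega r^2)\mu=rE[G-\omega rU\mid V]$$

onto the cone $\mathcal C_r$ of square-integrable nondecreasing functions $\beta$ of $V$ with $E[U\beta]\le0$. Thus $\psi$ is unique. So is $c$, because $E\psi=(1-c)EU$. We also obtain

$$\sqrt{J(r)}=\max\{E[\beta(G-\omega rU)]:\beta\in\mathcal C_r,\ \|\beta\|\le1\}. \tag{6}$$

Taking $\beta\propto V-EU^2/EU$ gives $J(r)\ge r^2/(r^2+C)$ for a constant $C$. In particular $\psi\ne0$, and $\psi/\|\psi\|$ is the unique maximizer in (6). Taking $\beta=-1$ gives $J(r)\ge\omega r^2(EU)^2$, while $J\le1$ if $\omega=0$. This identifies $J(\infty)$.

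*Part (b).* If $c=1$, then $E\psi=0$ and $E[U\psi]=\mathrm{Cov}(\mu,\psi)>0$, which is impossible. Hence $c>1$, $E\psi<0$, and $\lambda_r=\omega\lambda_r$. By (6),

$$\|\psi\|=r\sqrt{J(r)},\qquad E[G\psi]=rJ(r)-r\lambda_r. \tag{7}$$

If $\lambda_r=0$, then $\psi$ is nonconstant and $J(r)\le1$.

Isotonic projection differentiates the greatest convex minorant of the cumulative function in quantile coordinates. That cumulative function is continuously differentiable here. So $\psi_r$ is continuous, equals $s-c\mu_r(s)$ on the contact set, and is locally constant off it. Since $s-c\mu_r(s)$ has slope at most one, so does $\psi_r$.

*Monotonicity.* We record a fact that will be used again.

**(N)** If $\psi$ is nonconstant, $k\ne0$ and $h$ is Lipschitz, then $kU+h(V)$ is not comonotone with $\psi$.

Indeed, $(U,V)$ has support $\mathrm{supp}(P)\times\mathbb R$. Choose support points with $ku_1>ku_2$, and choose $s_1<s_2$ very close with $\psi_r(s_1)<\psi_r(s_2)$. The two variables are oppositely ordered near $(u_1,s_1)$ and $(u_2,s_2)$.

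Now let $r'>r$ and $\beta=\psi/\|\psi\|$. Let $\beta'$ be the nondecreasing function of $V'=U+r'G$ with the same law as $\beta$. For $D=\beta'-\beta$, rearrangement gives $E[DV']\ge0\ge E[DV]$. Hence $E[DG]\ge0\ge E[DU]$, so $\beta'\in\mathcal C_{r'}$ and

$$\sqrt{J(r')}\ge\sqrt{J(r)}+E[DG]+(r'-r)\lambda_r/\|\psi\|.$$

If $\lambda_r>0$, the increase is strict. If $\lambda_r=0$, apply (N) to $V'=(1-r'/r)U+(r'/r)V$. It gives $E[DV']>0$, and hence $E[DG]>0$.

*Continuity.* We show that $q_\psi$ is $L_2$-continuous jointly in $r>0$ and in $P$ under $W_2$. Along a convergent sequence, couple $U_k\to U$ in $L_2$. The conditional mean functions converge locally uniformly, and the squared conditional means are uniformly integrable by Jensen's inequality. So $q_V$ and $q_\mu$ converge in $L_2$.

Now $q_\psi$ is the projection of $q_V-(1+\omega r^2)q_\mu$ onto $\{\alpha\in\mathcal Q:\langle\alpha,q_\mu\rangle\le0\}$. Since $\langle1,q_\mu\rangle=EU>0$, subtracting a constant of size $o(1)\|\alpha\|$ moves $\alpha$ from the $k$th cone to the limiting cone, and conversely. Hence the distances to the cones converge. By uniform convexity, so do the projections. Thus $J$ and $\lambda_r$ are jointly continuous too.

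*The limit at zero.* Let $r\to0$. By Helly's theorem, the quantile functions of the maximizers in (6) converge almost everywhere along a subsequence. Since $P$ is atomless, the probability integral transform of $V$ converges to that of $U$. So the maximizers converge in probability, and weakly in $L_2$, to a function of $U$. Therefore $J(r)\to0$. $\square$

### Proofs of Theorems 2 and 3

For $\alpha\in\mathcal Q$, $a\in\mathbb R$ and $t\ge0$, define

$$M_\alpha(a,t)=\min_{\|e\|\le t\sqrt\kappa}\rho_\alpha(aU+tG-e)=\min\{\langle\alpha,q\rangle:q\in\mathcal Q,\ \|q-q_{aU+tG}\|\le t\sqrt\kappa\}.$$

The last minimum is $\|\alpha\|$-Lipschitz in the center and radius of the ball, as one sees by moving $q$ toward the new center. Let $\mathbf U=(U_1,\dots,U_n)^T$, and let $\mathbf Z$ have rows $Z_i^T$.

We need three lemmas. Part (i) of the first is a version of the Wasserstein bound of Montanari and Zhou [9].

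**Lemma 1.** *There are random $\epsilon_n\to0$ in probability such that, for all $a$, $b$, $t\ge0$ and $\alpha\in\mathcal Q_n$:*

*(i) $\|q_{a\mathbf U+\mathbf Zb}-q_{aU+|b|G}\|\le|b|\sqrt\kappa+\epsilon_n|(a,b)|$. Consequently,*
$$\rho_\alpha(a\mathbf U+\mathbf Zb)\ge M_\alpha(a,|b|)-\epsilon_n\|\alpha\||(a,b)|.$$

*(ii) $\min_{|b|\le t}\rho_\alpha(a\mathbf U+\mathbf Zb)\le M_\alpha(a,t)+\epsilon_n\|\alpha\||(a,t)|$.*

*Also, for some $\delta_0>0$, the following holds with probability tending to one.*

*(iii) If $z\in\mathbb R^n$ has $\|z\|=1$, and either $\kappa>1$ or $n^{-1}\sum|z_i|\le\delta_0$, then $|\mathbf Z^Tz|/n\ge\delta_0$.*

*Proof.* We use the Gaussian min–max theorem [5, 13]. Let $S$ and $T\subset\mathbb R^n$ be compact, let $b(\cdot)$ and $H$ be continuous, and let $g,h$ be independent standard normal vectors. Put

$$L=\min_{s\in S}\max_{z\in T}\{z^T\mathbf Zb(s)+H(s,z)\},$$
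$$L'=\min_{s\in S}\max_{z\in T}\{|b(s)|g^Tz+|z|h^Tb(s)+H(s,z)\}.$$

Then $\Pr(L<x)\le2\Pr(L'\le x)$. If $S,T$ are convex, $b(s)=s$ and $H$ is convex–concave, then also $\Pr(L>x)\le2\Pr(L'\ge x)$.

By homogeneity, take $a^2+t^2=1$ and $\|\alpha\|=1$. Both $\|\mathbf U\|$ and $\|\mathbf Z\|_{\rm op}/\sqrt n$ are $O_p(1)$. So all quantities below have $O_p(1)$ Lipschitz constants in their parameters, and it suffices to fix $(a,t)$. By the law of large numbers in $W_2$,

$$\Delta=\|q_{a\mathbf U+tg}-q_{aU+tG}\|+\big||h|/\sqrt n-\sqrt\kappa\big|\to0$$

in probability. Fix $\epsilon>0$ and condition on a value of $\mathbf U$ with $\Pr(\Delta\ge\epsilon\mid\mathbf U)\le1/4$. Such values have probability tending to one.

For (i), fix $q\in\mathcal Q_n$. Minimize over $|b|=t$ and over vectors $\xi$ with $q_\xi=q$. Take $T=\{|z|=n^{-1/2}\}$ and $H=z^T(a\mathbf U-\xi)$. Then

$$L=\min_{|b|=t}\|q_{a\mathbf U+\mathbf Zb}-q\|,\qquad L'\ge\|q_{aU+tG}-q\|-t\sqrt\kappa-\Delta.$$

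For (ii), take $S=\{|b|\le t\}$ and $H=az^T\mathbf U$. Let $T$ be $n^{-1}$ times the convex hull of the permutations of $\alpha$. Then $L$ is the left side of (ii). The choice $b=-th/|h|$ gives

$$L'\le\min_{|e|\le t|h|}\rho_\alpha(a\mathbf U+tg-e)\le M_\alpha(a,t)+\Delta.$$

In the last step, restriction to $\mathcal Q_n$ costs nothing: averaging over the $n$ blocks preserves $\langle\alpha,q\rangle$ and does not increase the distance to $q_{a\mathbf U+tg}$.

In both cases $L$ obeys the bound for $L'$, with $\epsilon$ in place of $\Delta$, with probability at least $1/2$. Since $L$ is $n^{-1/2}$-Lipschitz in $\mathbf Z$, the bound with $2\epsilon$ fails with probability at most $e^{-n\epsilon^2/2}$.

A bounded subset of $\mathcal Q_n$ has an $\epsilon$-net of size $\exp\{O(\sqrt n\log n)\}$. To see this, round the entries to $O(\sqrt n/\epsilon)$ levels and record how many fall at each level. A union bound now proves (ii). It also proves (i), on taking $q$ in the net close to $q_{a\mathbf U+\mathbf Zb}$.

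For (iii), apply the first comparison to $\mathbf Z^T$. The auxiliary value is $|h|/\sqrt n+\min_z g^Tz/n$. For any $K$,

$$|g^Tz|/n\le\min\Big\{\|g\|,\ Kn^{-1}\sum|z_i|+\|g1_{\{|g|>K\}}\|\Big\}.$$

Use the first bound if $\kappa>1$. Otherwise take $K$ large and then $\delta_0$ small. $\square$

**Lemma 2.** *A bounded sequence $\alpha_k$ in $\mathcal Q$ has a subsequence converging almost everywhere, in $L_1$ and weakly in $L_2$ to some $\alpha\in\mathcal Q$. Along it, $M_{\alpha_k}\to M_\alpha$ locally uniformly.*

*Proof.* The first claim follows from Helly's theorem and uniform integrability. Weak convergence gives $\limsup M_{\alpha_k}\le M_\alpha$.

For the reverse inequality, take minimizers $q_k$. Along a further subsequence, they converge in the same senses to a feasible $q$. Apply Fatou's lemma to the nonnegative functions $(\alpha_k-\alpha_k(\tfrac12))(q_k-q_k(\tfrac12))$. The values at $\frac12$ are bounded, so $\liminf\langle\alpha_k,q_k\rangle\ge\langle\alpha,q\rangle$. Local uniformity follows from the Lipschitz bound. $\square$

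**Lemma 3.** *Consider samples with $n\to\infty$ along which $\epsilon_n\to0$, $\|\mathbf U\|$ is bounded and (iii) holds. Suppose they have convex solutions with $r(w_n)\to t<\infty$. Then $t>0$, and some $\beta\in\mathcal C_t$ with $\|\beta\|=1$ satisfies*
$$E[\beta(G-\omega tU)]\ge\sqrt\kappa.$$
*If the multipliers are nonpositive, so is $\beta$.*

*Proof.* Rescale so that $a_n=1$ and the multiplier vector $z_n$ has $\|z_n\|=1$. Put $\alpha_n=q_{z_n}$ and $t_n=|b_n|$. In both settings, (2) reads

$$\mathbf U^Tz_n/n=-\lambda_n,\qquad\mathbf Z^Tz_n/n=-\lambda_nb_n.$$

Hence $\rho_{\alpha_n}(a\mathbf U+\mathbf Zb)\ge-\lambda_n(a+t_n|b|)$ for all $(a,b)$. Equality holds at $(1,b_n)$ by comonotonicity.

Pass to a subsequence with $\lambda_n\to\lambda$ and with $\alpha_n\to\alpha$ as in Lemma 2. Parts (ii) and (i) of Lemma 1 give, respectively,

$$M_\alpha(a,s)\ge-\lambda(a+ts)\ \text{ for all }a\in\mathbb R,\ s\ge0,\qquad M_\alpha(1,t)\le-\lambda(1+t^2). \tag{8}$$

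If $\lambda=0$, part (iii) forces $\kappa\le1$ and $\alpha\ne0$.

Let $\mathcal B$ be the set of $\beta$ with $E[\beta\xi]\le\rho_\alpha(\xi)$ for all $\xi$. It is convex and weakly compact, and $\rho_\alpha$ is its support function. By (8) and the minimax theorem, some $\beta\in\mathcal B$ satisfies

$$E[\beta(aU+sG-e)]+\lambda(a+ts)\ge0\quad\text{whenever }\|e\|\le s\sqrt\kappa.$$

Equivalently,

$$E[\beta U]=-\lambda,\qquad E[\beta G]+\lambda t\ge\sqrt\kappa\,\|\beta\|. \tag{9}$$

Let $\xi=U+tG-e$ attain $M_\alpha(1,t)$. Then

$$-\lambda(1+t^2)\ge\rho_\alpha(\xi)\ge E[\beta\xi]\ge-\lambda(1+t^2)+t\sqrt\kappa\,\|\beta\|-E[\beta e].$$

By Cauchy–Schwarz, equality holds throughout and $E[\beta e]=t\sqrt\kappa\|\beta\|$. Since $\rho_\alpha$ depends only on laws, $\xi$ maximizes $E[\beta\xi']$ over all $\xi'$ with its law. So $\beta$ and $\xi$ are comonotone.

Suppose $\beta=0$. Then $\lambda=0$ and $\int\alpha=E\beta=0$, so $\alpha$ is nonconstant and $\kappa\le1$. Now $\rho_\alpha(\xi)=0$ makes $\xi$ constant. This is impossible, since $\mathrm{Var}(U+tG)>t^2\ge\|e\|^2$. Thus $\beta\ne0$.

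If $t=0$, then $\xi=U$ and $\beta$ is a function of $U$, contradicting (9). So $t>0$ and $e=t\sqrt\kappa\,\beta/\|\beta\|$. As $e$ and $\xi$ are comonotone, $\beta$ is a nondecreasing function of their sum $U+tG$. Since $\lambda=\omega\lambda$, (9) gives the claim after normalization.

Finally, if $\alpha\le0$, then $E[\beta1_{\{\beta>0\}}]\le\rho_\alpha(1_{\{\beta>0\}})\le0$. $\square$

If Theorem 2 failed, we could select samples as in Lemma 3 with $t\le r_*-\epsilon$. Then (6) would give $J(t)\ge\kappa$, contradicting Theorem 1.

If Theorem 3(a) failed for every $\delta$, we could select such samples with nonpositive multipliers and $t\le r_*$. Then $t=r_*$, and $\beta\le0$ would be the unique maximizer $\psi_*(V)/\|\psi_*(V)\|$ in (6). This contradicts $\sup\psi_*>0$.

For part (b), $U\le B$ implies $V-c\mu\ge V-cB$. Isotonic projection preserves order, so $\psi_*(s)\ge s-cB$. Likewise $U\ge-B$ gives $\psi_*(s)\le s+cB$.

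For part (c), let $r=r_*$ and $D=G-rU$. If $U$ were standard normal, $D$ would be centered and independent of $V$. The actual law reweights by $2F(U)=2F((V-rD)/(1+r^2))$, which is nonincreasing in $D$. Hence $V-(1+r^2)\mu=rE[D\mid V]\le0$. Perturbing the projection $\psi$ by small multiples of its positive part $\psi_+$ gives

$$\|\psi_+\|^2=E[(V-c\mu)\psi_+]\le-(c-1-r^2)E[\mu\psi_+]\le0.$$

The last inequality uses $E[\mu\psi_+]\ge EU\,E\psi_+\ge0$. $\square$

### Proof of Theorem 4

*Consistency of the scores.* Let $(\tilde a,\tilde b)$ be the coordinates of the pilot. If $\omega=1$, the law of large numbers gives $\tilde a\to1$, and both $|\tilde b|$ and $\hat\sigma$ tend to $\sqrt\kappa/EU$.

If $\omega=0$, let $\Pi$ project onto the orthogonal complement of the columns of $\mathbf Z$ in the pilot sample. It is uniformly distributed and independent of $\mathbf U$. Therefore

$$\tilde a=\frac{\mathbf U^T\Pi\mathbf 1}{\mathbf U^T\Pi\mathbf U}\to a_0=\frac{EU}{EU^2}.$$

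The mean squared residual tends to $(1-\kappa)\tau^2$, where $\tau^2=E(1-a_0U)^2$. Also $\tilde b=(\mathbf Z^T\mathbf Z)^{-1}\mathbf Z^T(\mathbf 1-\tilde a\mathbf U)$. Rotation invariance and the Wishart limit $\mathrm{tr}(\mathbf Z^T\mathbf Z)^{-1}\to\kappa/(1-\kappa)$ give $|\tilde b|^2\to\kappa\tau^2/(1-\kappa)$. This is also the limit of $\hat\sigma^2$.

Put $a_0=1$ if $\omega=1$. Given the pilot, the held-out margins are i.i.d. copies of $\tilde aU+|\tilde b|G$. So $\hat P*N(0,\hat\sigma^2)$ converges in $W_2$ to the law of $a_0U+\sigma G$, where $\sigma=\lim\hat\sigma$. Dividing characteristic functions and subtracting second moments shows that $\hat P$ converges in $W_2$ to the law of $a_0U$.

When $\omega=0$, the factor $a_0$ only rescales the scores, which does not change the solutions of (5). Write $r=r_*$, $\psi=\psi_*(V)$, $\alpha=q_\psi$, $\lambda=\lambda_r$ and $\gamma=\lambda\sqrt{1+r^2}$. By strict monotonicity and the joint continuity proved for Theorem 1, we may assume that, in probability,

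$$\|\hat\alpha-\alpha\|\to0,\qquad\hat\gamma:=\hat\lambda\sqrt{1+\hat r^2}\to\gamma.$$

*The limiting problem.* Put $K(a,t)=M_\alpha(a,t)+\gamma|(a,t)|$. If $\|e\|\le t\sqrt\kappa$, then (7) gives

$$\rho_\alpha(aU+tG-e)\ge E[\psi(aU+tG-e)]\ge-\lambda(a+rt)\ge-\gamma|(a,t)|. \tag{10}$$

So $K\ge0$. At $(a,t)=(1,r)$ and $e=\psi$, equality holds throughout, because $V-\psi$ and $\psi$ are comonotone.

The function $K$ vanishes only on the ray $t=ra$. If $\lambda>0$, this follows from the last inequality in (10). If $\lambda=0$, equality forces $e=(t/r)\psi$. It also forces $(a-t/r)U+(t/r)(V-\psi)$ to be comonotone with $\psi$, and (N) applies.

Let $\bar\alpha=E\psi<0$. There is $c_0>0$ such that

$$M_{\alpha-\bar\alpha}(a,t)+\gamma|(a,t)|\ge c_0|(a,t)|. \tag{11}$$

This is clear if $\lambda>0$, since $M_{\alpha-\bar\alpha}\ge0$. If $\lambda=0$, then $\alpha$ is nonconstant and $\kappa\le1$. For $(a,t)\ne0$, no feasible $aU+tG-e$ is then constant, so $M_{\alpha-\bar\alpha}(a,t)>0$. Continuity and homogeneity give (11).

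*The sample problem.* Let $\hat K$ be the objective in (5), and let $\bar m$ be the mean margin. When $\omega=1$ we have $|w|=|(a,b)|$, and when $\omega=0$ we have $\hat\gamma=0$. Lemma 1(i) and (11) therefore give, uniformly in $w$,

$$\hat K(w)\ge K(a,|b|)-o_p(1)|(a,b)|, \tag{12}$$
$$\hat K(w)\ge\bar m(w)\int\hat\alpha+(c_0-o_p(1))|(a,b)|. \tag{13}$$

By Lemma 1(ii), some $w_0$ with $a=1$ and $|b|\le r$ has $\hat K(w_0)\le o_p(1)$. By (13), $\bar m(w_0)$ is positive and bounded away from zero. Rescaling $w_0$ shows that the optimal value of (5) is at most $o_p(1)$.

Again by (13), a minimizer exists and its coordinates $(\hat a,\hat b)$ are bounded in probability. They are bounded away from zero because $\bar m(\hat w)=1$. Now (12) gives $K(\hat a,|\hat b|)\to0$, so $r(\hat w)\to r$.

Optimality in (5) provides a subgradient $z$ of $\rho_{\hat\alpha}$, comonotone with the margins, and a number $\theta$ such that

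$$\frac1n\sum_i(z_i-\theta)y_ix_i+\hat\gamma\,\hat w/|\hat w|=0.$$

If all $z_i$ equal $\theta$, then $\hat\gamma=0$ and $\hat K(\hat w)=\int\hat\alpha$, contradicting (13). Thus $\hat w$ is a convex solution.

Finally, let $q$ be the quantile function of the margins of $\hat w/\hat a$. Lemma 1(i) gives $\|q-q_V\|\le r\sqrt\kappa+o_p(1)$. The bound $\hat K(\hat w)\le o_p(1)$ and (7) give $\langle\alpha,q-q_V\rangle\le-\kappa r^2+o_p(1)$. Since $\|\alpha\|^2=\kappa r^2$, expanding the square yields $\|q-(q_V-\alpha)\|\to0$. By Theorem 1(b), $q_V-\alpha=q_{V-\psi}$. $\square$

### Proof of Theorem 5

Let $p$ and $p_r$ be the densities of $U$ and $V$, and put $h_\pm(s)=p_\pm\varphi((s-u_\pm)/r)/p_r(s)$. Since $E[G\mid V=s]=-rp_r'(s)/p_r(s)$,

$$E[G\beta(V)]=E[\beta(V)(h_+(V)-h_-(V))]-r\int_{(u_-,u_+)}E\beta(u+rG)\,dp(u). \tag{14}$$

As $r\to0$, we have $p_r(u_\pm\pm rz)\to p_\pm\Phi(-z)$. For small $r$, this density lies between constant multiples of $\varphi(|z|+1)$ and $\Phi(-z)$. Dominated convergence gives $\|h_\pm(V)\|^2\sim rI_0p_\pm$.

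Let $\beta$ be nondecreasing with $\|\beta(V)\|=1$. The value $E\beta(u+rG)$ lies between its values at $u_-$ and $u_+$, which are $O(r^{-1/2})$ by Cauchy–Schwarz. For fixed interior $u$, monotonicity also bounds its absolute value by $\min\{\Pr(U\le u),\Pr(U\ge u)\}^{-1/2}$. By dominated convergence, the last term of (14) is $o(\sqrt r)$, uniformly in $\beta$. Since $h_\pm\ge0$,

$$E[\beta(V)(G-\omega rU)]\le\sqrt{rI_0(p_-+p_+)}+o(\sqrt r).$$

If $\beta\le0$, the term with $h_+$ can be dropped, and $p_-$ replaces $p_-+p_+$. Together with Lemma 3, this proves the second assertion.

For the matching lower bound on $J$, use the increasing function $k(z)=\varphi(z)/\Phi(-z)$ and take

$$\beta=k\Big(\frac{V-u_+}r\Big)-k\Big(\frac{u_--V}r\Big)-\theta.$$

The constant $\theta$ is chosen so that $E[U\beta]=0$, and it is $O(r)$. Gaussian integration by parts and dominated convergence give

$$E[G\beta]\sim rI_0(p_-+p_+),\qquad\|\beta\|^2\le(1+o(1))\,rI_0(p_-+p_+).$$

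By (6), $J(r)\sim rI_0(p_-+p_+)$, and the first assertion follows from (4). $\square$

## REFERENCES

[1] AUBIN, B., KRZAKALA, F., LU, Y. M., and ZDEBOROVÁ, L. (2020). Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. *Advances in Neural Information Processing Systems* **33**.

[2] BEAN, D., BICKEL, P. J., EL KAROUI, N., and YU, B. (2013). Optimal M-estimation in high-dimensional regression. *Proceedings of the National Academy of Sciences* **110** 14563–14568.

[3] CELENTANO, M. and MONTANARI, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *The Annals of Statistics* **50** 170–196.

[4] FENG, O. Y., KAO, Y.-C., XU, M., and SAMWORTH, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

[5] GORDON, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* **50** 265–289.

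[6] HUANG, X., SHI, L., and SUYKENS, J. A. K. (2014). Support vector machine classifier with pinball loss. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **36** 984–997.

[7] JAECKEL, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Annals of Mathematical Statistics* **43** 1449–1458.

[8] MAI, X. and LIAO, Z. (2019). High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742.

[9] MONTANARI, A. and ZHOU, K. (2022). High-dimensional projection pursuit: outer bounds and applications to interpolation in neural networks. *Conference on Learning Theory*.

[10] PARK, S. Y. and LIU, Y. (2009). From the support vector machine to the bounded constraint machine. *Statistics and Its Interface* **2** 285–298.

[11] TAHERI, H., PEDARSANI, R., and THRAMPOULIDIS, C. (2020). Sharp asymptotics and optimal performance for inference in binary models. *International Conference on Artificial Intelligence and Statistics*.

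[12] TAHERI, H., PEDARSANI, R., and THRAMPOULIDIS, C. (2021). Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. *International Conference on Artificial Intelligence and Statistics*.

[13] THRAMPOULIDIS, C., OYMAK, S., and HASSIBI, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Conference on Learning Theory*.

[14] WU, Y. and LIU, Y. (2007). Robust truncated hinge loss support vector machines. *Journal of the American Statistical Association* **102** 974–983.
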